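# Halfspace depth and learning by unregularized shallow convex ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression over ReLU networks with one hidden layer and nonnegative output weights, with no bound on the width, the weights or the biases. Without biases, a small training error is known to force small output weights. With biases this is false. We determine the resulting rate of learning for every log-concave input distribution, up to constants that depend only on the dimension $d$. The rate is explicit in terms of halfspace depth, and every global minimizer is minimax optimal over teachers of a given $L_2$ norm. For teachers of bounded path norm, the rate is $n^{-(d+3)/(2d+3)}$ when the inputs are Gaussian or uniform on a polytope, and no estimator does better. On the Euclidean ball it is $n^{-2/(d+1)}$.

**Keywords:** Input convex networks, self-regularization, minimax rates, halfspace depth.

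## 1. Introduction

Neural networks are often trained with more neurons than data points. Statistical guarantees in this regime usually rely on a penalty on the weights. It is natural to ask when the architecture alone can do the work of the penalty.

The simplest candidate is a network with one hidden layer and nonnegative output weights. With ReLU activation, this is the shallow case of the input convex networks of [1]. Its neurons cannot cancel each other, so one may hope that a good fit to the data keeps them all small. Gamarnik, Kızıldağ and Zadik [7] proved this for networks without biases and deduced generalization bounds that do not depend on the width. Their argument requires every normalized neuron to have mean output bounded away from zero.

This requirement fails once biases are allowed. A neuron can then be active on an arbitrarily small part of the data, and its weight can be arbitrarily large. This leaves open how well such networks learn. As far as we know, no rate has been established for unregularized least squares over this class when $d\ge2$.

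We solve this problem for all log-concave input distributions. There are three main results.

First, we find how much pure noise these networks can fit (Theorem 5.2). With $n$ samples and unlimited width, the number of degrees of freedom has order $(\log n)^d$ on a cube and $n^{(d-1)/(d+1)}$ on a ball.

Second, we find the exact order of the worst-case error over teachers of a given $L_2$ norm, and show that every global minimizer is minimax optimal (Theorem 6.1).

Third, we treat teachers of bounded path norm (Theorem 7.1). For Gaussian inputs and on polytopes, unregularized training attains the optimal rate, which is faster than $n^{-1/2}$ in every dimension. On the ball, every global minimizer suffers the curse of dimensionality.

The next two sections describe the problem and the earlier work. In §4 we divide the input space into cells on which a fit to the data does control the weights. We treat the error at the data sites in §5, since this is the simplest case, and prove the main theorem in §6. Particular distributions are compared in §7. Two technical proofs are given in the Appendix.

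## 2. Learning with shallow convex networks

Let $d\ge2$ and let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. We write $\mathcal N$ for the convex cone of all functions
$$f(x)=c_0+w_0\cdot x+\sum_{j=1}^Jc_j(w_j\cdot x-b_j)_+,\qquad c_1,\dots,c_J\ge0,\quad J<\infty .$$
The *path norm* of this representation is $|c_0|+|w_0|+\sum_{j\ge1}|c_j|(|w_j|+|b_j|)$.

Let $P$ be a probability measure with density $e^{-V}$, where $V:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. We observe
$$Y_l=f_0(X_l)+\xi_l,\qquad l=1,\dots,n,$$
where the $X_l\sim P$ and $\xi_l\sim N(0,1)$ are independent and $f_0\in\mathcal N$ is the teacher. Since $\mathcal N$ is a cone, unit noise is only a choice of scale.

A *least squares estimator* $\hat f$ is any measurable choice of a minimizer over $\mathcal N$ of
$$L(f):=\frac1n\sum_{l=1}^n(Y_l-f(X_l))^2 .$$
Minimizers exist. Indeed, the vectors of sample values of neurons with a given activation pattern form a polyhedral cone, and a finite sum of such cones is closed. By Carathéodory's theorem, $n$ neurons suffice.

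We measure the error $g=\hat f-f_0$ at the data sites and at a new point by
$$\|g\|_n^2:=\frac1n\sum_{l=1}^ng(X_l)^2,\qquad T(g):=\int\min\{1,g^2\}\,dP .$$
Some truncation is needed in a statement about all minimizers, because neurons that vanish on the sample can be added at no cost. If $|f_0|\le S$ with $S\ge1$, then clipping $\hat f$ at $\pm S$ gives mean square error at most $4S^2T(g)$.

Our rates depend on $P$ through Tukey's halfspace depth:
$$D(x):=\inf\{P(H):H\ni x\text{ a closed halfspace}\},\qquad \rho(s):=\int\min\Big\{1,\frac1{sD(x)}\Big\}\,dP(x).$$
Throughout,
$$\beta:=\frac{d+3}{2d+3},\qquad \nu:=\frac{2d}{d+3},\qquad\text{so that}\quad \frac{\nu}{2+\nu}=1-\beta .$$
The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$, except in §7. Each supremum whose expectation we bound can be restricted to a countable dense set, and so is measurable.

## 3. Norm constraints and shape constraints

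Two lines of work frame our results. In the first, the weights are constrained or penalized. Parhi and Nowak [16] and Yang and Zhou [20] showed that the resulting estimators learn shallow networks of bounded norm on the ball at the rate $n^{-\beta}$, up to logarithms. The exponent comes from the approximation and entropy bounds of Siegel and Xu [17].

In the second, a shape constraint replaces the penalty. Sign constraints have this effect in linear models under conditions on the design [18]. For bounded convex functions, Han and Wellner [8] found the minimax rates $n^{-4/(d+4)}$ on polytopes and $n^{-2/(d+1)}$ on the ball, the latter up to a logarithm when $d=2$. On polytopes with $d\ge5$, least squares over convex functions achieves only $n^{-2/d}$, up to logarithms [10]. Chen and Samworth [3] proved consistency for sums of a fixed number of shape-constrained ridge functions. Constraints tied to the coordinate axes can give exponents that do not deteriorate with $d$ [6].

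The special role of neurons near the boundary is also known. DeVore, Nowak, Parhi and Siegel [4] weight each neuron according to the part of the domain that it cuts off, and obtain different approximation spaces on the ball and the cube. We use a normalization of this kind. Such neurons also limit the generalization of flat minima [12], which has been bounded in terms of halfspace depth in [11].

## 4. Cells adapted to the input distribution

Let $\Omega$ be the interior of $\{V<\infty\}$. The following lemma is a version for densities of the coverings by Macbeath regions in [2, 5].

**Lemma 4.1.** *There are constants $\delta<1<R$ depending only on $d$, and countably many points $x_i\in\Omega$, invertible matrices $A_i$ and unit vectors $e_i$, with the following properties. Put*
$$E_i(r):=x_i+rA_iB,\qquad p_i:=e^{-V(x_i)}|\det A_i|,$$
$$\Gamma_i:=\{z:\ e_i\cdot z\ge-|z|/R\ \text{ or }\ |z|\le4R\}.$$

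(i) *The $E_i(1)$ cover $\Omega$, the $E_i(\delta)$ are disjoint, and no point lies in more than $C$ of the $E_i(8)$.*

(ii) *$|V-V(x_i)|\le1/2$ on $E_i(8)$.*

(iii) *$V(x_i+A_iz)\ge V(x_i)+|z|/R-C$ for $z\in\Gamma_i$.*

(iv) *$D\asymp p_i$ on $E_i(1)$.*

We call $z=A_i^{-1}(x-x_i)$ the coordinates of cell $i$. Directly from the definition,
$$\{z:u\cdot z\ge-2\}\subset\Gamma_i\qquad\text{whenever }|u-e_i|\le1/(2R).\tag{4.1}$$

**Proof.** For $x\in\Omega$, the set $M(x):=\{v:V(x\pm v)\le V(x)+1\}$ is a symmetric convex body. Let $y=x+v/2$ with $v\in M(x)$. Convexity gives $|V(y)-V(x)|\le1/2$. We claim that
$$\tfrac13M(x)\subset M(y)\subset2M(x).\tag{4.2}$$
If $w\in M(x)$, then $V(y\pm w/2)\le V(x)+1\le V(y)+3/2$, so $w/3\in M(y)$. If $w\in M(y)$, the identity $x\pm\frac23w=\frac23(y\pm w)+\frac13(x-v)$ gives $V(x\pm\frac23w)\le V(x)+4/3$, so $w/2\in M(x)$.

Let $\delta_0:=1/(112\sqrt d)$ and choose a maximal family of disjoint sets $x_i+\delta_0M(x_i)$. By John's theorem, choose $A_i$ with
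$$16A_iB\subset M(x_i)\subset16\sqrt d\,A_iB,$$
and put $\delta:=16\delta_0$. This gives (ii) and the disjointness in (i).

For each $x\in\Omega$, the set $x+\delta_0M(x)$ meets some $x_i+\delta_0M(x_i)$. Applying (4.2) at a common point gives $M(x)\subset6M(x_i)$. Hence $x\in x_i+7\delta_0M(x_i)\subset E_i(1)$. If $x\in E_i(8)$, then by (4.2) the set $x_i+\delta_0M(x_i)$ lies in $x+3M(x)$ and occupies a fixed fraction of its volume. Disjointness now completes the proof of (i).

For (iii), put $W(z):=V(x_i+A_iz)-V(x_i)$ and $K:=\{W\le1\}$. Then $B\subset K$ and $K\cap(-K)\subset16\sqrt d\,B$. Take $R:=33(d+1)\sqrt d$ and let $\Sigma$ be the compact set of unit vectors $u$ with $Ru\in K$.

We claim that the convex hull of $\Sigma$ misses $R^{-1}B$. Otherwise, there is a convex combination $w=\sum_{j=0}^d\lambda_ju_j$ of points of $\Sigma$ with $|w|\le1/R$ and $\lambda_0\ge1/(d+1)$. Then
$$-\frac{\lambda_0R}2u_0=\frac12\sum_{j\ge1}\lambda_jRu_j+\frac12(-Rw)\in K .$$
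The opposite point is also in $K$, and its length exceeds $16\sqrt d$. This is a contradiction.

By separation, there is a unit vector $e_i$ with $e_i\cdot u<-1/R$ for all $u\in\Sigma$. If $|z|\ge R$ and $e_i\cdot z\ge-|z|/R$, then $W(Rz/|z|)>1$, so $W(z)\ge|z|/R$ by convexity. Also $W(z)\ge-|z|$ for all $z$, since $W(0)=0$ and $W\le1$ on $B$. These two bounds give (iii).

Finally, let $x\in E_i(1)$. Any halfspace containing $x$ contains half of $x+A_iB$, so $D(x)\gtrsim p_i$. The halfspace $\{e_i\cdot z\ge-2\}$ contains $x$ and has probability $\lesssim p_i$ by (4.1) and (iii). □

We partition $\Omega$ into the sets $Q_i:=E_i(1)\setminus\bigcup_{j<i}E_j(1)$ and write $N_i:=np_i$. Let $F(t)=t^{-s}$ or $F(t)=\min\{1,(\lambda/t)^s\}$, with $0\le s\le1$ and $\lambda>0$. The lemma gives
$$\sum_ip_iF(p_i)\asymp\sum_iP(Q_i)F(p_i)\asymp\int F(D)\,dP.\tag{4.3}$$

We next show that, in the coordinates of a cell, the values of a network control the neurons that cross the cell. Let $\mathcal U$ be the absolutely convex hull of the functions $(u\cdot z-t)_+$ on $B$, where $|u|=1$ and $|t|\le1$.

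**Lemma 4.2.** *Let $\mu$ be a measure on $4B$ that gives mass at least one to each ball of radius $1/2$ in $4B$. Let $f:\mathbb R^d\to\mathbb R$ be convex and put $s^2:=\int f^2d\mu$. Then $|f|\le3s$ on $2B$. If $f\in\mathcal N$, then also $f|_B\in Cs\,\mathcal U$.*

**Proof.** For $z\in3B$, we have $f\ge f(z)$ on a halfspace through $z$. This halfspace contains a ball of radius $1/2$ in $4B$, so $f(z)\le s$. For $z\in2B$, convexity now gives $f\le(f(z)+s)/2$ on $z+\frac12B$. Some point of that ball has $f\ge-s$, so $f(z)\ge-3s$.

Now write $f\in\mathcal N$ as an affine function plus $\sum c_j(u_j\cdot z-t_j)_+$ with $|u_j|=1$. The distribution $\Delta f$ is the sum of $c_j$ times surface measure on $\{u_j\cdot z=t_j\}$. Fix a smooth $\chi\ge0$ that is supported in $2B$ and equals one on $\frac32B$. Since $c_j\ge0$,
$$\sum_{|t_j|\le1}c_j\lesssim\langle\Delta f,\chi\rangle=\int f\,\Delta\chi\lesssim s .$$
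The rest of $f$ is affine on $B$ and bounded there by $Cs$. It lies in $Cs\,\mathcal U$, because the functions $1\pm u\cdot z$ belong to $\mathcal U$. □

Applying the first assertion to $z\mapsto f(x_i+2A_iz)$, with a multiple of Lebesgue measure, and then using Jensen's inequality, we obtain for convex $f$
$$\sum_ip_i\sup_{E_i(4)}|f|^q\lesssim\int|f|^q\,dP,\qquad q=2,4.\tag{4.4}$$

Two more facts are needed. Both are proved in the Appendix. The first extends the entropy bound of [17] from Lebesgue measure to arbitrary measures.

**Lemma 4.3.** *For every probability measure $Q$ on $B$ and every $\varepsilon>0$, the set $\mathcal U$ is covered by at most $\exp(C\varepsilon^{-\nu})$ balls of radius $\varepsilon$ in $L_2(Q)$.*

The second says that outward-facing neurons attached to different cells add up in norm no faster than orthogonal functions, although their supports may overlap heavily. This is what makes our lower bounds sharp for every $P$. In the coordinates of cell $i$, define
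$$\Phi_i(x):=(1+|z|)\,\mathbf 1_{\Gamma_i}(z).$$

**Theorem 4.4.** *For every finitely supported sequence $b_i\ge0$,*
$$\Big\|\sum_ib_i\Phi_i\Big\|_{L_2(P)}^2\lesssim\sum_ip_ib_i^2 .$$

## 5. Learning at the data sites

Fix a nonempty convex set $\mathcal H\subset\mathcal N$ and put
$$\mathcal G:=\mathcal N-\mathcal H,\qquad a_i:=\sup_{h\in\mathcal H}\ \sup_{E_i(4)}|h|,$$
where we assume $a_i<\infty$. The set $\mathcal G$ is convex and contains zero. The main case is $\mathcal H=\{f_0\}$. For $g=f-f_0$, expanding the square gives
$$\|g\|_n^2=2\big(L(f)-L(f_0)\big)+\Big[\frac4n\sum_l\xi_lg(X_l)-\|g\|_n^2\Big].\tag{5.1}$$

**Lemma 5.1.** *We have*
$$\mathbb E\sup_{g\in\mathcal G}\Big[\frac4n\sum_l\xi_lg(X_l)-\|g\|_n^2\Big]\lesssim\sum_ip_i\min\big\{1,\ N_i^{-1}+a_i^{2-2\beta}N_i^{-\beta}\big\}.$$

**Proof.** Put $|g|_i^2:=\sum_{X_l\in E_i(4)}g(X_l)^2$. By bounded overlap, $c\sum_i|g|_i^2\le n\|g\|_n^2$. The supremum is therefore at most $n^{-1}\sum_iZ_i$, where
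$$Z_i:=\sup_{g\in\mathcal G}\Big[4\sum_{X_l\in Q_i}\xi_lg(X_l)-c|g|_i^2\Big].$$
Completing the square gives $Z_i\lesssim\sum_{X_l\in Q_i}\xi_l^2$, so $\mathbb EZ_i\lesssim N_i$. It remains to show that
$$\mathbb EZ_i\lesssim\lambda^2,\qquad\text{where }\lambda^2:=1+(a_i^2N_i)^{1-\beta}.$$

We work in the coordinates of cell $i$. Call the cell *regular* if $4B$ contains at most $CN_i$ sample points and each ball of radius $1/2$ in $4B$ contains at least $cN_i$. Each such ball contains a member of a fixed finite family of balls of radius $1/4$. By Chernoff's bound and Lemma 4.1(ii), the cell is regular except with probability $Ce^{-cN_i}$. By Cauchy–Schwarz, the exceptional event contributes at most $C(1+N_i)e^{-cN_i/2}\lesssim1$ to $\mathbb EZ_i$.

Suppose that the cell is regular. Apply Lemma 4.2 to both terms of $g\in\mathcal N-\mathcal H$, taking for $\mu$ the counting measure of the sample divided by $cN_i$. This gives
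$$g|_B\in C\big(a_i+N_i^{-1/2}|g|_i\big)\,\mathcal U,\qquad g\in\mathcal G.\tag{5.2}$$
Let $W$ be the supremum of $\sum_{X_l\in Q_i}\xi_lg(X_l)$ over $g\in\mathcal G$ with $|g|_i\le\lambda$. Since $\nu<2$, Lemma 4.3 and Dudley's entropy bound give
$$(\mathbb E_\xi W^2)^{1/2}\lesssim\lambda+\int_0^\lambda\Big(\frac{a_i\sqrt{N_i}+\lambda}{t}\Big)^{\nu/2}dt\lesssim\lambda+(a_i\sqrt{N_i})^{\nu/2}\lambda^{1-\nu/2}\lesssim\lambda^2 .$$
Because $\mathcal G$ is convex and contains zero, every $g\in\mathcal G$ satisfies
$$\sum_{X_l\in Q_i}\xi_lg(X_l)\le W\max\{1,|g|_i/\lambda\}.$$
Thus $Z_i\lesssim W+W^2/\lambda^2$, and $\mathbb E_\xi Z_i\lesssim\lambda^2$. □

We can now determine how much noise the cone fits.

**Theorem 5.2.** *If $f_0=0$, then $\mathbb E\|\hat f\|_n^2\asymp\rho(n)$ for every log-concave $P$ and all $n\ge1$.*

**Proof.** The upper bound follows from (5.1), Lemma 5.1 with $\mathcal H=\{0\}$, and (4.3).

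For the lower bound, identify functions with their vectors of sample values in $\mathbb R^n$. Then $\hat f$ is the projection of $\xi$ onto a convex cone, so $\langle\xi,f\rangle\le|\hat f|\,|f|$ for all $f\in\mathcal N$.

Let $\phi_i:=(e_i\cdot z+2)_+$ in the coordinates of cell $i$. Then $\phi_i\ge1$ on $E_i(1)$, and $\phi_i\le2\Phi_i$ by (4.1). For a nonempty finite set $I$ of cells, put
$$b_i:=\min\{1,N_i^{-1/2}\},\qquad f:=\sum_{i\in I}b_i\mathbf 1_{\{\langle\xi,\phi_i\rangle>0\}}\phi_i,\qquad s_I:=\sum_{i\in I}\min\{N_i,1\}.$$
By Hölder's inequality, a binomial variable $Z$ with mean $\mu$ has $\mathbb E\sqrt Z\ge\mu/\sqrt{1+\mu}$. Hence
$$\mathbb E\langle\xi,f\rangle=(2\pi)^{-1/2}\sum_{i\in I}b_i\,\mathbb E|\phi_i|\gtrsim s_I .$$
Theorem 4.4 gives $\mathbb E|f|^2\lesssim\sum_{i\in I}N_ib_i^2=s_I$. By Cauchy–Schwarz, $\mathbb E|\hat f|^2\gtrsim s_I$. Now let $I$ exhaust the cells and use (4.3). □

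## 6. Learning under a log-concave distribution

For $S\ge1$, let $\mathcal N(S):=\{f\in\mathcal N:\|f\|_{L_2(P)}\le S\}$ and define
$$r_n(S):=\inf_{k\ge1}\big\{S^2k^{-(d+3)/d}+\rho(n/k)\big\}.$$
The first term is the familiar squared error of approximation by $k$ neurons. The second takes the place of the usual variance term $k/n$. Our main result is the following.

**Theorem 6.1.** *For every log-concave $P$, all $n\ge1$ and $S\ge1$, and every least squares estimator $\hat f$,*
$$\sup_{f_0\in\mathcal N(S)}\mathbb E\,T(\hat f-f_0)\ \asymp\ \inf_{\tilde f}\sup_{f_0\in\mathcal N(S)}\mathbb E\,T(\tilde f-f_0)\ \asymp\ r_n(S).$$
*The infimum is over all estimators, which may depend on $P$ and $S$. The same statement holds with $\|\cdot\|_n^2$ in place of $T$. The constants depend only on $d$.*

### 6.1 From the data sites to new points

We keep the notation of §5 and put
$$\mathcal E:=\sum_ip_i\min\big\{1,(1+a_i^2)^{1-\beta}N_i^{-\beta}\big\}.$$

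**Lemma 6.2.** *We have $\mathbb E\sup_{g\in\mathcal G}\big[T(g)-C\|g\|_n^2\big]\lesssim\mathcal E$.*

**Proof.** By bounded overlap, the supremum is at most $n^{-1}\sum_iZ_i'$, where
$$Z_i':=\sup_{g\in\mathcal G}\Big[n\int_{Q_i}\min\{1,g^2\}\,dP-3|g|_i^2\Big].$$
We always have $0\le Z_i'\lesssim N_i$. It therefore suffices to prove $\mathbb EZ_i'\lesssim((1+a_i^2)N_i)^{1-\beta}$ when $N_i\ge1$.

The event that the cell is not regular contributes at most $C$. Only functions with $|g|_i^2\lesssim N_i$ can make the bracket positive. On a regular cell these lie in $C(1+a_i)\mathcal U$, by (5.2). Let $h$ range over the deterministic class of functions $\min\{1,g^2\}\mathbf 1_{Q_i}$ with $g\in C(1+a_i)\mathcal U$, in the coordinates of the cell.

We use offset symmetrization, as in [13]. Let $X_l'$ be an independent sample and $\epsilon_l$ independent random signs. Write $h_l=h(X_l)$ and $h_l'=h(X_l')$. Since $0\le h\le1$,
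$$\begin{aligned}\mathbb E\sup_h\Big[n\!\int h\,dP-3\sum_lh_l\Big]&\le\mathbb E\sup_h\sum_l\big[2\epsilon_l(h_l'-h_l)-h_l'-h_l\big]\\&\le2\,\mathbb E\sup_h\sum_l\big[2\epsilon_lh_l-h_l^2\big].\end{aligned}$$

Fix the sample and put $A:=C(1+a_i)\sqrt{\#\{l:X_l\in Q_i\}}$. We may assume $A>0$. By Lemma 4.3, for each $t>0$ the vectors $(h_l)$ have a Euclidean $t$-net of cardinality at most $\exp((A/t)^\nu)$. If $\bar h$ is the net point nearest to $h$, then
$$2\langle\epsilon,h\rangle-|h|^2\le\big[2\langle\epsilon,\bar h\rangle-\tfrac12|\bar h|^2\big]+2\langle\epsilon,h-\bar h\rangle+t^2 .$$
The exponential of one quarter of the bracket has mean at most one. So the expected maximum of the bracket is at most $4(A/t)^\nu$. Dudley's bound for the second term is $CA^{\nu/2}t^{1-\nu/2}$. With $t=A^{1-\beta}$, the total is at most $CA^{2-2\beta}$. Averaging over the sample with Jensen's inequality completes the proof. □

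The right side of Lemma 5.1 is at most $2\mathcal E$. Combining the two lemmas with (5.1), we obtain for every $\eta\ge0$
$$\mathbb E\sup\big\{\|f-f_0\|_n^2+T(f-f_0):\ f-f_0\in\mathcal G,\ L(f)\le L(f_0)+\eta\big\}\lesssim\mathcal E+\eta.\tag{6.1}$$

### 6.2 Teachers that are hard to learn

Ridge functions with vanishing moments were used for lower bounds in [17]. We place random ones in every cell.

**Lemma 6.3.** *Let $m\ge m_0(d)$ be an integer, let $I$ be a finite set of cells, and let $\varepsilon_i>0$ satisfy $\varepsilon_i^2\le\min\{1,m^d/N_i\}$. There is a random $f_0\in\mathcal N$ with*
$$0\le f_0\lesssim m^{(d+3)/2}\sum_{i\in I}\varepsilon_i\Phi_i\tag{6.2}$$
*such that, for every estimator $\tilde f$, both $\mathbb E\,T(\tilde f-f_0)$ and $\mathbb E\|\tilde f-f_0\|_n^2$ are at least $c\sum_{i\in I}P(Q_i)\varepsilon_i^2$. The expectations include the choice of $f_0$.*

**Proof.** *The construction.* Let
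$$\psi(s):=\sum_{r=0}^{d+2}(-1)^r\binom{d+2}r(s-r)_+ .$$
This is the $d$-th difference of a hat function. It is bounded, it is supported in $[0,d+2]$, and $|\hat\psi(s)|\lesssim\min\{|s|^d,|s|^{-2}\}$.

For $i\in I$ and $1\le j\le m^d$, draw independently:

- $u_{ij}$ uniformly from the unit vectors with $|u-e_i|\le1/(2R)$;
- $t_{ij}$ uniformly from $[-2,2]$;
- $\theta_{ij}$ with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, the prior familiar from the van Trees inequality.

With $\tau_i:=\varepsilon_im^{-(d-1)/2}$ and $z_i:=A_i^{-1}(x-x_i)$, let $f_0$ be
$$f_\theta(x):=\sum_{i\in I}\tau_i\sum_{j=1}^{m^d}\sum_{r=0}^{d+2}\binom{d+2}r\big(1+(-1)^r\theta_{ij}\big)\big(m(u_{ij}\cdot z_i-t_{ij})-r\big)_+ .\tag{6.3}$$
Its output weights are nonnegative, and (6.2) follows from (4.1). The function $f_\theta$ is affine in $\theta$. Its derivative in $\theta_{ij}$ is $\tau_i\psi_{ij}(z_i)$, where $\psi_{ij}(z):=\psi(m(u_{ij}\cdot z-t_{ij}))$.

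*A kernel estimate.* Fix $i\in I$ and $x\in Q_i$, with coordinates $z\in B$. Put
$$\kappa(z'):=\sum_j\psi_{ij}(z)\psi_{ij}(z').$$
For $m\ge d+2$, integration over $t_{ij}$ gives
$$\mathbb E\,\psi_{ij}(z)\psi_{ij}(z')=\frac{K(m(z'-z))}{4m},\qquad K(v):=\mathbb E_u\int\psi(s)\psi(s+u\cdot v)\,ds .$$
Let $\omega$ be the density of $u$ on the sphere. By Fourier inversion and polar coordinates, $K$ is a constant multiple of the inverse Fourier transform of
$$\big(\omega(\zeta/|\zeta|)+\omega(-\zeta/|\zeta|)\big)\,|\hat\psi(|\zeta|)|^2\,|\zeta|^{1-d}.$$
This function is integrable and square integrable, so $\|K\|_{L_2(\mathbb R^d)}\lesssim1$.

All the $\psi_{ij}$ vanish outside $\Gamma_i$. On $\Gamma_i$, the density of $P$ in the variable $z'$ is at most $Cp_ie^{-|z'|/R}$. Each $\psi_{ij}$ is supported in a slab of width $C/m$, so $\int\psi_{ij}^2\,dP\lesssim p_i/m$. Separating the off-diagonal and diagonal terms,
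$$\mathbb E\int\kappa^2\,dP\lesssim m^{2d-2}p_i\int K(mv)^2dv+m^d\cdot\frac1m\cdot\frac{p_i}m\lesssim p_im^{d-2}.$$
Also, $\kappa(z)$ has mean $m^{d-1}\|\psi\|_2^2/4$ and variance $\lesssim m^{d-1}$. If $m_0$ is large, the inequalities of Markov and Chebyshev show that, with probability at least $1/2$,
$$\kappa(z)\asymp m^{d-1}\qquad\text{and}\qquad\int\kappa^2\,dP\lesssim p_im^{d-2}.\tag{6.4}$$

*The error at $x$.* Condition on all directions and offsets, and suppose that (6.4) holds. Let $v$ be the unit vector with entries $\psi_{ij}(z)/\sqrt{\kappa(z)}$ in block $i$ and zeros elsewhere. Then $f_{\theta+hv}=f_\theta+hb$, where $b:=\tau_i\kappa/\sqrt{\kappa(z)}$ is regarded as a function of the original variable. By (6.4),
$$b(x)\asymp\varepsilon_i,\qquad n\|b\|_{L_2(P)}^2\lesssim N_i\varepsilon_i^2m^{-d}\le1 .$$

Compare the laws of $(\theta,\text{data})$ and $(\theta-hv,\text{data})$. The density $q$ of $\theta$ has Fisher information matrix $\pi^2$ times the identity, so $\int|\partial_vq|\le\pi$. Thus the first components differ by at most $\pi h/2$ in total variation. Given the first component, the regression functions differ by $hb$. By Pinsker's inequality, the conditional laws of the data differ by at most $Ch$. Fix $h=h(d)>0$ so that the total distance is at most $1/2$.

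Put $\Delta:=\tilde f(x)-f_\theta(x)$. The laws of $\Delta$ and $\Delta+hb(x)$ are then within $1/2$ in total variation. The events $|\Delta|<hb(x)/2$ and $|\Delta+hb(x)|<hb(x)/2$ are disjoint, so the first has probability at most $3/4$. Hence $\mathbb E\min\{1,\Delta^2\}\gtrsim\varepsilon_i^2$. Integrating over $x$ proves the bound for $T$.

For $\|\cdot\|_n^2$, condition in addition on $X_l=x$. This adds at most $h^2b(x)^2\lesssim h^2$ to the Kullback–Leibler divergence in Pinsker's inequality, and the rest of the argument is unchanged. □

### 6.3 Proof of Theorem 6.1

For the upper bound, take $\mathcal H=\{f_0\}$. By (4.3) and (4.4), $\sum_ip_i(1+a_i^2)\lesssim S^2$. Since $\beta/(1-\beta)=(d+3)/d$, the weighted arithmetic-geometric mean inequality gives, for each $k\ge1$,
$$(1+a_i^2)^{1-\beta}N_i^{-\beta}\le(1+a_i^2)k^{-(d+3)/d}+k/N_i .$$
With (4.3), this yields $\mathcal E\lesssim S^2k^{-(d+3)/d}+\rho(n/k)$. Now apply (6.1) with $\eta=0$.

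For the lower bound, note that $k\mapsto\rho(n/k)$ is positive, continuous, nondecreasing and at most one. Multiplying $k$ by $\lambda\ge1$ increases it by a factor of at most $\lambda$. Since $S\ge1$, there is a $k\ge1$ with
$$S^2k^{-(d+3)/d}=\rho(n/k),$$
and then $r_n(S)\le2\rho(n/k)$.

Apply Lemma 6.3 with $m:=m_0\lceil k^{1/d}\rceil$ and $\varepsilon_i^2:=c_1\min\{1,m^d/N_i\}$. By (6.2), Theorem 4.4 and (4.3),
$$\|f_0\|_{L_2(P)}^2\lesssim m^{d+3}\sum_ip_i\varepsilon_i^2\lesssim c_1k^{(d+3)/d}\rho(n/k)=c_1S^2 .$$
For a small enough $c_1=c_1(d)$, every realization of $f_0$ therefore lies in $\mathcal N(S)$. Letting $I$ exhaust the cells, we find that both minimax risks are at least
$$c\sum_iP(Q_i)\varepsilon_i^2\asymp\rho(n/k)\ge\tfrac12r_n(S).\qquad\square$$

**Remark 6.4.** By (6.1), exact minimization is unnecessary. The upper bound holds simultaneously for all networks in $\mathcal N$ whose training error is at most $L(f_0)+r_n(S)$, whatever their width and however they were found.

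## 7. Polytopes, Gaussians and the ball

In this section constants may depend on $P$, and $n$ is large. We have
$$\rho(s)=\frac1s\int_{1/s}^\infty P(D\le t)\,\frac{dt}{t^2}.$$
For the uniform distribution on a polytope, Bárány and Larman [2] proved that $P(D\le t)\asymp t\log^{d-1}(1/t)$ as $t\to0$. For the standard Gaussian, $D(x)\asymp e^{-|x|^2/2}/(1+|x|)$, which gives $P(D\le t)\asymp t\log^{(d-1)/2}(1/t)$. For the uniform distribution on $B$, we have $D(x)\asymp(1-|x|)^{(d+1)/2}$. Theorems 5.2 and 6.1 thus give the following exact orders.

| Inputs | Degrees of freedom $n\rho(n)$ | Risk $r_n(1)$ |
|---|---|---|
| Polytope | $(\log n)^d$ | $\big((\log n)^d/n\big)^\beta$ |
| Gaussian | $(\log n)^{(d+1)/2}$ | $\big((\log n)^{(d+1)/2}/n\big)^\beta$ |
| Ball | $n^{(d-1)/(d+1)}$ | $n^{-2(d+3)/(d^2+6d+3)}$ |

The class $\mathcal N(1)$ contains teachers with arbitrarily large weights. For comparison with the results in §3, let $\mathcal T$ be the set of functions in $\mathcal N$ that have a representation of path norm at most one.

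**Theorem 7.1.** *Let $\hat f$ be any least squares estimator over the whole cone $\mathcal N$.*

(i) *If $P$ is Gaussian or uniform on a polytope, then*
$$\sup_{f_0\in\mathcal T}\mathbb E\,T(\hat f-f_0)\asymp\inf_{\tilde f}\sup_{f_0\in\mathcal T}\mathbb E\,T(\tilde f-f_0)\asymp n^{-\frac{d+3}{2d+3}} .$$

(ii) *If $P$ is uniform on $B$, then $\mathbb E\,T(\hat f-f_0)\asymp n^{-2/(d+1)}$ for every $f_0\in\mathcal T$.*

*Both statements also hold for $\|\cdot\|_n^2$.*

**Proof.** For the upper bounds, use (6.1) with $\mathcal H:=\{h\in\mathcal N:|h(x)|\le2(1+|x|)\}$, which contains $\mathcal T$. By (4.4), applied to $1+|x|$, we have $\sum_ip_i(1+a_i^2)^2\lesssim1$. Hölder's inequality and (4.3) give
$$\mathcal E\lesssim n^{-\beta}\Big(\int D^{-2\beta/(1+\beta)}\,dP\Big)^{(1+\beta)/2}.$$
In case (i) the integral is finite, since $2\beta/(1+\beta)<1$. In case (ii) we have $a_i\le4$ and $\beta>2/(d+1)$, so
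$$\mathcal E\lesssim\int\min\{1,(nD)^{-\beta}\}\,dP\asymp n^{-2/(d+1)}.$$

For the lower bound in (i), apply Lemma 6.3 to the first cell alone, with $m:=m_0\lceil n^{1/(2d+3)}\rceil$ and $\varepsilon_1:=c_1m^{-(d+3)/2}$. The path norm of (6.3) is at most $C\tau_1m^{d+1}=Cc_1$. For small $c_1$, the hypothesis of the lemma holds and $f_0\in\mathcal T$. The resulting bound is $c\varepsilon_1^2\asymp n^{-\beta}$.

For the lower bound in (ii), we use disjoint caps, as in [8, 12]. The ball contains at least $cn^{(d-1)/(d+1)}$ disjoint caps of probability $1/n$. Each contains an ellipsoid $y+2E$ of comparable volume, where $E$ is centered at the origin. With probability at least $c$, the cap contains exactly one sample point $X_l$, this point lies in $y+E$, and $\xi_l\ge3$.

On that event, the neuron supported on the cap is positive at $X_l$ and zero at the other sample points. Any positive multiple of it may be added to $\hat f$. Since $|f_0|\le1$ on $B$, optimality forces $\hat f(X_l)\ge Y_l\ge2$. By convexity, $\hat f\ge2$ on half of $X_l+E$, and this set lies in the cap. So the cap contributes at least $c/n$ to each of the two errors. Summing over the caps proves (ii). □

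On the ball, a norm constraint therefore improves the rate by a power of $n$ (see §3). For Gaussian inputs and on polytopes, it can improve the worst-case risk only by a constant factor.

**Remark 7.2.** The upper bounds in Theorem 7.1 extend to nonconvex targets. Let $f_0$ have output weights of arbitrary signs and path norm at most one. Minimize $L$ over networks in which only the neurons with negative output weights are constrained, to have total path norm at most one. Every such $f$ satisfies $f-f_0\in\mathcal N-\mathcal H$, with $\mathcal H$ as in the proof above, so (6.1) applies.

## 8. Concluding Remarks

With biases, nonnegative output weights give no global bound on the norm of a trained network. They give one bound in each cell, in the coordinates of that cell. These local bounds determine the rate of learning, and the distribution of halfspace depth measures what they cost.

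### 8.1 Open Problems

(i) Our constants depend on $d$, and we have not tried to optimize them. It would be useful to know the correct bounds when $d$ grows with $n$.

(ii) We do not provide an efficient training algorithm. Under what conditions does projected gradient descent reach the training error required in Remark 6.4?

(iii) Lemma 4.2 uses the fact that there is only one hidden layer. What replaces $\beta$ for deeper input convex networks?

## 9. Appendix

### 9.1 Proof of Lemma 4.3

We combine the multiscale argument of [17] with nets adapted to the measure, in the spirit of [14]. We use the packing lemma ([9]; see [15, §5.3]) in the following form. Since halfspaces cut out $O(m^d)$ subsets of any $m$ points, a family of halfspaces whose pairwise symmetric differences have measure greater than $t$, under a probability measure, has at most $Ct^{-d}$ members for $0<t\le1$.

For $\theta=(u,t)$ with $|u|=1$ and $|t|\le1$, put $\ell_\theta(z):=u\cdot z-t$ and $H_\theta:=\{\ell_\theta>0\}$. Let $\mu$ be the average of $Q$ and the uniform distribution on $2B$, and put $\varrho(\theta,\theta'):=\mu(H_\theta\triangle H_{\theta'})$. Both hyperplanes meet $B$, so the part of $H_\theta\triangle H_{\theta'}$ in $2B$ has volume at least $c|\theta-\theta'|$. On $B\cap(H_\theta\triangle H_{\theta'})$ we therefore have
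$$|\ell_\theta|\le|\ell_\theta-\ell_{\theta'}|\lesssim\varrho(\theta,\theta').$$
It follows that
$$\big\|(\ell_\theta)_+-\ell_\theta\mathbf 1_{H_{\theta'}}\big\|_{L_2(Q)}\lesssim\varrho(\theta,\theta')^{3/2}.\tag{9.1}$$

Fix an integer $J\ge1$. For $0\le j\le dJ$, choose a $2^{-j}$-net $G_j$ for $\varrho$ with at most $C2^{jd}$ points. Give each point of $G_j$, $j\ge1$, a nearest parent in $G_{j-1}$. For any $\theta$, start at a nearest point $\theta_{dJ}\in G_{dJ}$ and follow the parents. This produces $\theta_j\in G_j$ with $\varrho(\theta,\theta_j)\le2^{1-j}$.

By (9.1), up to an error $C2^{-3dJ/2}\le C2^{-J(d+3)/2}$, the neuron $(\ell_\theta)_+$ equals
$$\sum_{j=0}^{dJ}\ell_\theta\big(\mathbf 1_{H_{\theta_j}}-\mathbf 1_{H_{\theta_{j-1}}}\big),\qquad H_{\theta_{-1}}:=\emptyset .$$
The $j$-th term has norm at most $C2^{-3j/2}$. It lies in a space of dimension at most $d+1$ that is determined by $\theta_j$. Taking orthonormal bases of these spaces, we see that, up to the same error,
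$$\mathcal U\subset\sum_{j=0}^{dJ}C2^{-3j/2}\operatorname{absconv}(\mathcal D_j),$$
where $\mathcal D_j$ is a list of $M_j\asymp2^{jd}$ vectors of norm at most one.

By Maurey's sampling argument, each element of $\operatorname{absconv}(\mathcal D_j)$ is within $s^{-1/2}$ of an average of $s$ elements of $\pm\mathcal D_j\cup\{0\}$. There are at most $\binom{2M_j+s}{s}$ such averages. Choose
$$s_j:=\big\lceil2^{Jd+3(J-j)+|J-j|}\big\rceil .$$
The total error is at most $C2^{-J(d+3)/2}\sum_j2^{-|J-j|/2}\lesssim2^{-J(d+3)/2}$.

To count the approximants, use $\log\binom{a+b}a\le a\log(e(a+b)/a)$. Level $j\le J$ contributes at most $C2^{jd}(1+J-j)$ to the logarithm of their number. Level $j>J$ contributes at most $C(1+2^{Jd-2(j-J)})(1+j-J)$. The sum is at most $C2^{Jd}$. Choosing the least $J$ for which the error is at most $\varepsilon$ proves the lemma for $\varepsilon<2$. For $\varepsilon\ge2$, one ball suffices. □

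### 9.2 Proof of Theorem 4.4

We begin with an inequality for Legendre transforms. Its proof uses an analytic family of operators, as in Stein's interpolation theorem [19].

**Lemma 9.1.** *Let $U$ be a proper lower semicontinuous convex function on $\mathbb R^d$, and let $U^*(y):=\sup_x(x\cdot y-U(x))$. The integral operator with kernel $\exp(x\cdot y-U(x)-U^*(y))$ has norm at most $(2\pi)^{d/2}$ on $L_2(\mathbb R^d)$.*

**Proof.** By monotone convergence, it suffices to test on bounded functions $F,G\ge0$ that vanish outside bounded sets on which $U$ and $U^*$, respectively, are bounded. The function
$$H(\zeta):=\iint F(x)G(y)\,e^{\zeta(x\cdot y-U(x)-U^*(y))}\,dx\,dy$$
is entire. It is bounded for $\operatorname{Re}\zeta\ge0$, because $x\cdot y\le U(x)+U^*(y)$.

On the imaginary axis, the factors involving $U$ and $U^*$ have modulus one. Plancherel's theorem then gives
$$|\zeta^dH(\zeta)^2|\le(2\pi)^d\|F\|_2^2\|G\|_2^2 .$$
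The function $\zeta^dH(\zeta)^2$ grows at most polynomially in the right half-plane. By the Phragmén–Lindelöf principle, the same bound holds at $\zeta=1$. □

We now prove the theorem. Fix an integer $k$ and put
$$I_k:=\{i:k\le V(x_i)<k+1\},\qquad F_k:=\sum_{i\in I_k}b_i\Phi_i,\qquad U:=\tfrac14(V-k)_+ .$$
With $\gamma:=1/(32R)$, associate to each $i\in I_k$ the set
$$\Lambda_i:=\{y:|A_i^Ty-\gamma e_i|\le\gamma/(2R)\},\qquad|\Lambda_i|\asymp|\det A_i|^{-1}.$$

*The sets $\Lambda_i$ have bounded overlap.* Let $y\in\Lambda_i$ and $x=x_i+A_iz$. Then $|y\cdot(x-x_i)|\le|z|/(16R)$. For $z\in\Gamma_i$, Lemma 4.1(iii) gives
$$U(x)\ge|z|/(4R)-C.\tag{9.2}$$
For $z\notin\Gamma_i$, we have $y\cdot(x-x_i)\le-\gamma|z|/(2R)$ and $U(x)\ge0$. In both cases,
$$y\cdot(x-x_i)-U(x)\le C-c|z| .\tag{9.3}$$
On $E_i(1)$, the left side is at least $-2$. Consequently $|U^*(y)-y\cdot x_i|\le C$, and for suitable constants $C_1,C_2$,
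$$E_i(1)\subset\{x:\ x\cdot y-U(x)\ge U^*(y)-C_1\}\subset E_i(C_2).$$
The middle set does not depend on $i$. Each of the disjoint sets $E_i(\delta)$ with $y\in\Lambda_i$ occupies a fixed fraction of its volume. So $y$ belongs to at most $C$ of the $\Lambda_i$, $i\in I_k$.

*One level of the density.* For $z\in\Gamma_i$ and $y\in\Lambda_i$, (9.2) and the bound on $U^*$ give
$$\Phi_i(x)e^{-3U(x)/2}\lesssim(1+|z|)e^{-|z|/(8R)}e^{-U(x)}\lesssim e^{-|z|/(16R)-U(x)}\lesssim e^{x\cdot y-U(x)-U^*(y)}.$$
For $z\notin\Gamma_i$ the left side is zero. Hence $F_ke^{-3U/2}$ is at most a constant times the image of
$$G:=\sum_{i\in I_k}b_i|\Lambda_i|^{-1}\mathbf 1_{\Lambda_i}$$
under the operator of Lemma 9.1. By that lemma and bounded overlap,
$$\int F_k^2\,e^{-\frac34(V-k)_+}\,dx\lesssim\|G\|_2^2\lesssim\sum_{i\in I_k}b_i^2|\det A_i|\lesssim e^k\sum_{i\in I_k}p_ib_i^2 .\tag{9.4}$$

*Summing the levels.* By Lemma 4.1(iii), $F_k(x)=0$ unless $k\le V(x)+C$. Where $V$ is finite, Cauchy–Schwarz therefore gives
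$$\Big(\sum_kF_k\Big)^2\lesssim\sum_kF_k^2\,e^{(V-k)/4}.$$
Multiply by $e^{-V}$, integrate and use (9.4):
$$\int\Big(\sum_kF_k\Big)^2dP\lesssim\sum_ke^{-k}\int F_k^2\,e^{-\frac34(V-k)_+}\,dx\lesssim\sum_ip_ib_i^2 .\qquad\square$$
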